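# A Randomized $O(\sqrt{\log(2+m/D)})$-Approximation for Related Machine Scheduling under Arbitrary Precedence

Claude

*Autonomous unpublished manuscript*

**Abstract.** A computing cluster typically runs jobs that consist of many parallel tasks and that depend on one another. We study the non-preemptive scheduling of such jobs on $m$ machines of different speeds, with arbitrary precedence constraints and release times, to minimize total weighted completion time. Let $D$ be the least ratio of the size of a job to the size of its largest task. Aggarwal, Lan, Subramaniam and Xu obtained the ratio $1+2(1+(m-1)/D)$, and Li obtained $O(\log m/\log\log m)$. We give a randomized polynomial-time algorithm with expected ratio $O(\sqrt{\log(2+m/D)})$. For single-task jobs this is $O(\sqrt{\log m})$, and the same bound holds for makespan. The algorithm rounds a semidefinite relaxation, and we show that its loss matches the integrality gap of that relaxation up to a constant factor. For $D\ge16m$ we also give a deterministic algorithm whose ratio, with release times, is below 3 and tends to 2 as $D/m$ grows.

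**Index Terms.** Related machines, precedence constraints, semidefinite programming, approximation algorithm.

## I. Introduction

Data-processing applications are organized in stages. The tasks of one stage may run in parallel, but a stage must wait for those whose output it reads. When machines differ in speed, the scheduler has to keep several speed classes busy at once, and the dependencies may hide the orders in which this is possible.

We consider the resulting problem of minimizing total weighted completion time on related machines. For single-task jobs, Jaffe [2] gave an $O(\sqrt m)$-approximation for makespan. Chudak and Shmoys [3] obtained $O(\log m)$ for both objectives, and Chekuri and Bender [4] matched the makespan bound combinatorially. Li [5] improved the ratio to $O(\log m/\log\log m)$, which is the best published bound we know of; see also the recent account in [6]. Under a hypothesis on $k$-partite graphs, no constant ratio is possible [7].

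Aggarwal, Lan, Subramaniam and Xu [1] measure the parallelism inside jobs by the *task-skewness product* $D$. Their ratio is constant for $D=\Omega(m)$, but it grows linearly in $m/D$. They ask for a guarantee that is constant for large $D$ and matches Li's for small $D$. Our main result answers this question and improves Li's bound as well. Table I gives the comparison.

**Table I.** Ratios for related machines and arbitrary precedence graphs.

| Release times | Source | Ratio |
|---|---|---|
| Arbitrary | [3] | $O(\log m)$ |
| Zero (extension noted in [5]) | [5] | $O(\log m/\log\log m)$ |
| Zero | [1] | $2(1+\frac{m-1}{D})$ |
| Arbitrary | [1] | $1+2(1+\frac{m-1}{D})$ |
| Arbitrary | Theorem 1, randomized | $O(\sqrt{\log(2+m/D)})$ |
| Arbitrary | Theorem 3, for $D\ge16m$ | $2+\frac mD(10+\log_2\frac Dm)$ |

Our relaxation assigns a distance to each pair of jobs, which stands for the time between them. Any Lipschitz perturbation of suitably spaced start times preserves precedence. We construct a random perturbation that spreads out all speed classes simultaneously. It has three parts, and only the Gaussian part loses a factor $\sqrt{\log(2+m/D)}$. The analysis keeps the losses of the other two parts from multiplying this factor.

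Several ingredients come from earlier work. We use speed classes as in [3], greedy chains as in [4], geometric batching as in [8], and random delays as in [9]. Spreading metrics of negative type were used for vertex ordering in [10], [11], and metric clustering was used for scheduling in [12]. Gaussian maxima over neighborhoods come from proofs of the Arora–Rao–Vazirani theorem [13], particularly the one in [14]. We combine scales by measured descent [15], as do the embedding theorems of [16], [17]. Our partitions are those of [18], analyzed as in [19] and turned into functions as in [20]. The estimate for tuples follows volume-respecting embeddings [21], and Lemma 4 adapts the potential argument of correlation rounding [22].

The contributions are the following.

- A randomized $O(\sqrt{\log(2+m/D)})$-approximation for every $D$ and arbitrary release times.
- A matching lower bound on the integrality gap of our relaxation.
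- For $D\ge16m$, a deterministic algorithm that lowers the limiting ratio with release times from 3 to 2.

The constant in the first result is very large, so the explicit bound of [1] remains smaller for moderate $m/D$.

Section II fixes the model. Section III describes the algorithm and Section IV analyzes it. Section V gives the integrality gap, and Section VI treats large $D$.

## II. System Model and Problem Formulation

There are $N$ jobs and $m$ machines with speeds $v_1\ge\dots\ge v_m>0$ and total speed $\mu$. Job $j$ has weight $w_j\ge0$, release time $r_j\ge0$, and an explicit list of tasks with positive sizes $p_{j,1}\ge p_{j,2}\ge\cdots$ summing to $p_j$. A task of size $p$ occupies machine $i$ for an uninterrupted time $p/v_i$.

The jobs are partially ordered. If $i\prec j$, every task of $i$ must finish before any task of $j$ starts. A *chain* is a totally ordered set of jobs. We may assume that $r_i\le r_j$ when $i\prec j$. The goal is to minimize $\sum_jw_jC_j$, where $C_j$ is the time at which the last task of $j$ finishes. As in [1], $D=\min_jp_j/p_{j,1}$.

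Scale speeds and sizes together so that $\mu=m$. For a sufficiently large absolute constant $\delta_0$, put
$$\delta=\max\{m/D,\delta_0\},\qquad L=\log_2\delta,\qquad H=L^{1/10},\qquad \varepsilon=2^{-H}.$$
Then $p_{j,1}\le\delta p_j/m$. The letter $C$ denotes absolute constants that do not depend on $\delta_0$ and may change from line to line. For a function $q$ on jobs, $q(A)=\sum_{j\in A}q(j)$.

A pseudometric $\sigma$ has *negative type* if $\sqrt\sigma$ is Euclidean. Line metrics have negative type, and sums preserve the property. By Schoenberg's theorem, $(e^{-\sigma(x,y)/\tau})_{x,y}$ is then positive semidefinite for every $\tau>0$.

We use two standard facts about a standard Gaussian vector $\gamma$. An $a$-Lipschitz function of $\gamma$ has variance at most $a^2$. Every bounded Lipschitz vector field $\mathbf V$ satisfies $\mathbb E\operatorname{div}\mathbf V(\gamma)=\mathbb E\langle\mathbf V(\gamma),\gamma\rangle$.

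## III. Approximation Algorithm

The algorithm solves a relaxation, SDP-Schedule, and converts its solution into a schedule.

### A. SDP-Schedule

Let $V(s)$ be the total speed of the machines strictly faster than $s$. The variables are a midpoint $M_j$ and a duration $d_j$ for each job, and a pseudometric $\sigma$ of negative type on the jobs. We minimize $\sum_jw_jM_j$ subject to
$$\sigma(i,j)\le M_i+M_j,\tag{1}$$
$$d_j\ge\max\{p_j/\mu,\ p_{j,1}/v_1\},\qquad M_j\ge r_j+d_j/2,\tag{2}$$
$$M_j-M_i\ge\max\{\sigma(i,j),\ (d_i+d_j)/2\}\qquad(i\prec j),\tag{3}$$
$$\sum_{j,l}\Big[p_{j,l}\Big(1-\frac{\sigma(i,j)+d_j}{\rho}\Big)-s\,d_j\Big]_+\le2\rho V(s).\tag{4}$$
Constraint (4) is imposed for every job $i$, every $s\ge0$, and every $\rho\in\{2^n:n\in\mathbb Z\}$.

Given a schedule, let $M_j$ and $d_j$ be the midpoint and length of the interval from the first start to the last completion of a task of $j$. Put $\sigma(i,j)=|M_i-M_j|$. Then (1)–(3) hold. A task with a positive term in (4) runs inside $[M_i-\rho,M_i+\rho]$ on a machine faster than $s$, so (4) holds too. Thus the program bounds the optimum from below.

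### B. Complexity of Solving SDP-Schedule

It suffices to impose (4) for $s\in\{0,v_1,\dots,v_m\}$. For $\rho\le\min_jp_j/\mu$ or $\rho\ge\sum_jp_j/v_m$, it follows from (2). With one auxiliary variable for each positive part, we obtain a semidefinite program of polynomial size.

Small numerical errors can be repaired. Add a small $\eta$ to every $d_j$ and every off-diagonal $\sigma(i,j)$, and add $2\eta$ times the rank of $j$ in a topological order to $M_j$. Hence a feasible solution within a factor 2 of the optimum can be found in polynomial time.

### C. Proposed Algorithm

**Phase 1: speed classes.** Discard the machines slower than $1/2$ and round the other speeds down to powers of two. Machines of equal rounded speed form a *group*. Keep the fastest group. Going down in speed, keep a group only if it has at least twice as many machines as the last group kept. Kept machines are treated as running at their rounded speeds. Let $U(s)$ be the total speed of those with speed at least $s$.

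Let $s_1$ be the largest power of two not exceeding $\min\{v_1,\delta\}$. Let $s_{k+1}$ be the largest power of two $s\ge1/2$ with $U(s)\ge2U(s_k)$, and stop at $s_K$ when there is none. Then $K\le L+2$. *Block* $k$ consists of the kept machines with speeds in $[s_k,s_{k-1})$, where $s_0=\infty$. Its total speed $S_k$ is at least $U(s_k)/2$.

The *class* of task $(j,l)$ is the largest $k$ with $p_{j,l}\le8s_kd_j$. It exists because (2) gives $p_{j,1}/d_j\le\min\{v_1,\delta\}$. The *load* $q_k(j)$ is the total size of the class-$k$ tasks of $j$, divided by $S_k$. Put $q=\sum_kq_k$, so that $q(j)\ge p_j/m$.

**Phase 2: batches and chains.** For each power of two $T$, the jobs with $T/2<M_j\le T$ form a *batch*. Nonempty batches run in increasing order of $T$, each preceded by $T$ units of idle time. The rest of the algorithm treats one batch $\mathcal B$.

Repeatedly remove from $\mathcal B$ a chain of maximum load $q$, as long as this load exceeds $T/\delta$. Call the removed chains $P_1,\dots,P_W$. Their jobs are *heavy* and form the set $X$. The other jobs are *light*. Define
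$$\omega_c=\frac{L\,q(P_c)}T,\qquad\omega_{\rm tot}=\sum_c\omega_c,\qquad
e_j=\begin{cases}8d_j+T/N+q(j)/\omega_c,&j\in P_c,\\ 2\delta q(j),&j\text{ light.}\end{cases}$$
Let $\lambda_j=M_j+e_j+2\max_Pe(P)$, where $P$ ranges over the chains of strict predecessors of $j$ in $\mathcal B$, including the empty chain. For $i\ne j$ put
$$\Delta(i,j)=\sigma(i,j)+|\lambda_i-\lambda_j|+e_i+e_j.$$
From now on, distances between jobs refer to $\Delta$.

**Phase 3: windows.** We construct a random function $h$ on $X$. If $\omega_{\rm tot}\le1$, take $h=0$ on the whole batch. Otherwise define
$$\nu(x,\rho)=\sum_{c:\,\Delta(x,P_c)\le\rho}\omega_c,\qquad R_n(x)=\min\{\rho\ge0:\nu(x,\rho)>2^n\varepsilon\}$$
for the integers $n\ge0$ with $2^n\varepsilon<\omega_{\rm tot}$. Each $R_n$ is 1-Lipschitz. Write $R=R_0$.

A *scale* is a power of two $\tau$ between $2^{-13}T/N$ and the diameter of $X$. We use two cutoffs,
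$$\chi_\tau(x)=\max_n\big[\min\{R_n(x)-\tau/32,\ 4\tau-R_n(x)\}\big]_+,\qquad\psi_\tau(x)=\psi(R(x)/\tau).$$
Here $\psi$ is the trapezoid that equals 1 on $[2^{-14},2^{14}]$ and 0 outside $[2^{-15},2^{15}]$.

*Partitions.* For $\omega_0\ge0$, the random partition $\Pi(\tau,\omega_0)$ of $X$ is formed as follows.

1. The centers are the chains $P_c$, with weights $\omega_c$, and a dummy of weight $\omega_0$ regarded as being at distance 0 from every job. Order them by independent exponential clocks whose rates are their weights.
2. Draw $\rho$ uniformly from $[\tau/32,\tau/16]$. Assign each job to the first center within distance $\rho$.
3. Split the resulting sets according to $\lambda$, using a uniformly shifted grid of spacing $\tau/8$.

For a partition $\Pi$ and a function $\chi\ge0$, draw independent uniform $\xi_A\in[0,1]$ for the parts $A$, and set
$$[\Pi,\chi](x)=\xi_A\min\{\Delta(x,X\setminus A),\chi(x)\}\qquad(x\in A).$$

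*Gaussian functions.* For each scale take unit vectors with $\langle\mathbf u_x,\mathbf u_y\rangle=e^{-\Delta(x,y)/\tau}$, a standard Gaussian vector $\gamma$, and a maximal $(c_1\tau/2)$-separated set $\mathcal N\subseteq X$. Put
$$g_\tau(x)=\max_{y\in\mathcal N}\Big\{\operatorname{clip}\Big(\frac\tau\alpha\langle\mathbf u_y,\gamma\rangle\Big)-\Delta(x,y)\Big\},$$
where clip truncates to $[-c_1\tau/4,c_1\tau/4]$. The small constant $c_1$ and the number $\alpha=\Theta(\sqrt L)$ are fixed in Section IV-B.

Let $\Pi_{a,\tau}$ be the common refinement of samples of $\Pi(\tau,\varepsilon/100)$ and $\Pi(128\tau,\varepsilon/100)$. Let $\Pi'_\tau$ be a sample of $\Pi(2^{-14}\tau,0)$. With all choices independent, define
$$h=\frac1H\sum_{a=1}^N\sum_\tau\frac{[\Pi_{a,\tau},\chi_\tau]}{a^2}+\sum_\tau\psi_\tau g_\tau+\sum_\tau\psi_\tau\,[\Pi'_\tau,\tau/L^2].\tag{5}$$
Lemma 2 shows that $h$ is $C_0$-Lipschitz for an absolute constant $C_0\ge1$. Extend it to light jobs by $h(j)=\min_{x\in X}\{h(x)+C_0\Delta(x,j)\}$. Let $f=20C_0\lambda+h$. The *window* of job $j$ is $I_j=[f_j,f_j+e_j]$.

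**Phase 4: execution.** Let $\Gamma=\Theta(\sqrt L)$ be as in Lemma 7. Stretch the time axis, and hence all windows, by the factor $8\Gamma$. Each task receives a *pool* of machines and a *virtual interval*.

- Tasks of light jobs use block $K$. Tasks of heavy jobs in class 1 or $K$ use the block of their class. In these cases the virtual interval is the first $e_j$ units of the stretched window.
- Any other task, of size $p$ and class $k$, independently picks a group $G$ in block $k$ with probability $m_Gs_G/S_k$. Here $G$ has $m_G$ machines of speed $s_G$. The virtual interval has length $p/s_G$ and starts at an independent uniform point in the first half of the stretched window.

Run a clock at unit rate from the start of the earliest window. When it reaches the start of a virtual interval, start that task on a free machine of its pool. If the pool is full, halt the clock until a machine becomes free. Running tasks continue during a halt.

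## IV. Proof of the Approximation Ratio

**Theorem 1.** *For arbitrary precedence constraints and release times, the algorithm runs in polynomial time and returns a feasible non-preemptive schedule. Its completion times satisfy*
$$\mathbb E\sum_jw_j\widehat C_j\le O\Big(\sqrt{\log(2+m/D)}\Big)\sum_jw_jC_j^{OPT}.$$
*If SDP-Schedule minimizes $\max_jM_j$ instead, the same expected ratio holds for makespan.*

The main task is to show that a batch takes expected time $O(\sqrt L\,T)$. Step 1 collects the properties of the construction. Step 2 bounds the congestion caused by nearby jobs, and Step 3 bounds the total congestion. Step 4 bounds the halts of the clock.

### A. Step 1: Loads and Distances

**Lemma 1.** *For every job $i$, class $k$ and $\rho>0$, the jobs with $\sigma(i,j)+d_j\le\rho$ have total load $q_k$ at most $C\rho$. Moreover, $q_k(\mathcal B)\le CT$ and $\sum_{j\in\mathcal B}p_j\le CTS_K$.*

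*Proof.* Apply (4) with the power of two in $[4\rho,8\rho)$. Each task of these jobs with $p_{j,l}\ge4sd_j$ contributes at least half its size. Such tasks therefore have total size at most $32\rho V(s)$.

The groups dropped between a kept group $G$ and the next kept group have total rounded speed at most $2m_Gs_G(\frac12+\frac14+\cdots)$. Hence $V(s)\le6U(s)$ for powers of two $s\ge1/2$. Machines slower than $1/2$ carry at most half the total speed, so also $\mu\le12U(1/2)$.

If $k<K$, take $s=2s_{k+1}$. Class-$k$ tasks have $p_{j,l}>4sd_j$, and $V(s)\le12U(s_k)\le24S_k$. If $k=K$, take $s=0$. This counts all tasks, and $V(0)=\mu\le48S_K$. The last two claims follow with $i\in\mathcal B$ and $\rho=4T$, by (1) and (2). ∎

Fix a class $k$. The *density* of a heavy job is $b_x=q_k(x)/e_x$. The job is *active* at time $t$ if $t\in I_x$.

**Lemma 2.** *The following hold for every outcome of the random choices.*

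*(a) $W=2^{O(L)}$, $\omega_c\ge1/\delta$, and $\omega_{\rm tot}=O(L^2)$.*

*(b) $\Delta$ is a metric of negative type with diameter $O(T)$. If $i\prec j$, then*
$$e_i+e_j\le\lambda_j-\lambda_i\le\Delta(i,j)\le3(\lambda_j-\lambda_i).\tag{6}$$

*(c) For $x\in P_c$ we have $b_x\le\min\{C,\omega_c\}$, and*
$$q_k\{y\in X\setminus\{x\}:\Delta(x,y)\le\rho\}\le C\rho.\tag{7}$$

*(d) The function $h$ is $C_0$-Lipschitz. If $i\prec j$, then $I_i$ ends before $I_j$ starts. If $I_x$ and $I_y$ meet, then*
$$|\lambda_x-\lambda_y|\le\Delta(x,y)/10.\tag{8}$$

*Proof.* Part (a) follows from $q(\mathcal B)=O(LT)$ and $q(P_c)>T/\delta$.

(b) We first show that $e(P)=O(T)$ for every chain $P\subseteq\mathcal B$. By (2) and (3), $d(P)\le2T$. The light jobs of $P$ have load at most $T/\delta$, so they contribute at most $2T$.

For a power of two $z$, consider the chains with $q(P_c)\in(z/2,z]$. The jobs of $P$ in these chains were all available when the first of them was removed. They thus have load at most $z$, and their terms $q(j)/\omega_c$ sum to at most $2T/L$. Only $O(L)$ values of $z$ occur, so $e(P)=O(T)$.

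This bounds $\lambda$ and the diameter. For $i\prec j$, the definition gives $\lambda_j-\lambda_i\ge M_j-M_i+e_i+e_j$, and (3) then gives (6). The term $e_i+e_j$ is the squared distance between orthogonal vectors of lengths $\sqrt{e_i}$ and $\sqrt{e_j}$, so $\Delta$ has negative type.

(c) Use Lemma 1, together with $e_x\ge\max\{d_x,q(x)/\omega_c\}$ and $\Delta(x,y)\ge\sigma(x,y)+d_y$.

(d) If $\chi$ is 1-Lipschitz, so is $[\Pi,\chi]$. This is clear within a part, and for $x,y$ in different parts both values lie in $[0,\Delta(x,y)]$. There are $O(H)$ functions $R_n$, so each job has $O(H)$ scales with $\chi_\tau\ne0$. The first term of (5) is therefore $O(1)$-Lipschitz.

Both $g_\tau$ and $[\Pi'_\tau,\tau/L^2]$ are 1-Lipschitz and at most $\tau$ in absolute value. The cutoff $\psi_\tau$ is $O(1/\tau)$-Lipschitz, and each job has $O(1)$ scales with $\psi_\tau\ne0$. This handles the other two terms.

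For $i\prec j$, (6) gives $f_j-f_i\ge17C_0(\lambda_j-\lambda_i)>e_i$. If two windows meet, then $|f_x-f_y|\le\Delta(x,y)$, which gives (8). ∎

In particular, jobs that are active at the same time lie on distinct chains $P_c$.

**Lemma 3.** *Suppose $\omega_{\rm tot}>1$. Let $A$ be the part of $\Pi(\tau,\omega_0)$ containing $x$, and let $\zeta>0$.*

*(a) If $\omega_0=0$, all parts have diameter less than $\tau$, and $\Pr[\Delta(x,X\setminus A)<\zeta\tau]\le C\zeta L$.*

*(b) If $\omega_0=\varepsilon/100$, this probability is at most $C\zeta H$. If moreover $\Delta(x,y)\ge\tau$ and $\min\{R(x),R(y)\}\le\tau/32$, then $\Pr[y\in A]\le1/100$.*

*Proof.* Consider two jobs in a part whose center is a chain. By (6), their distance is at most $2\rho+3(\tau/8+2\rho)<\tau$. A job with $R\le\tau/32$ is assigned to the dummy with probability at most $\omega_0/\varepsilon$. This proves the separation claims.

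For the rest, assume $\zeta\le1/32$ and put $\bar\nu(\rho)=\omega_0+\nu(x,\rho)$. Suppose the first center within $\rho+\zeta\tau$ of $x$ lies within $\rho-\zeta\tau$. Then all jobs within $\zeta\tau$ of $x$ receive that center. Given $\rho$, the supposition fails with probability
$$1-\frac{\bar\nu(\rho-\zeta\tau)}{\bar\nu(\rho+\zeta\tau)}\le\ln\bar\nu(\rho+\zeta\tau)-\ln\bar\nu(\rho-\zeta\tau).$$
The average over $\rho$ is at most $64\zeta\ln\frac{\omega_0+\omega_{\rm tot}}{\omega_0+1/\delta}$. The logarithm is $O(L)$ in case (a) and $O(H)$ in case (b). The grid adds at most $16\zeta$. ∎

### B. Step 2: Congestion from Nearby Jobs

Assume $\omega_{\rm tot}>1$. Call distinct heavy jobs $x,y$ *neighbors* if
$$\Delta(x,y)<2^{12}\min\{R(x),R(y)\}.$$
Fix a job $x$ whose set $Y$ of neighbors is nonempty. Let $\tau$ be the scale with $\tau\le R(x)<2\tau$, and put $\theta=\tau/L^2$.

Every $y\in Y$ has $\Delta(x,y)<2^{13}\tau$. Since $R$ is 1-Lipschitz, also $2^{-13}\tau<R(y)<2^{14}\tau$. Consequently
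$$q_k(Y)\le C\tau,\qquad\psi_\tau=1\text{ on }Y\cup\{x\},\qquad\nu(y,2^{-14}\tau)\le\varepsilon\quad(y\in Y).\tag{9}$$

The next lemma shows that most of the vectors $\mathbf u_y$ at this scale have substantial components in nearly orthogonal directions.

**Lemma 4.** *There are an absolute constant $c_0\in(0,1]$, a set $Y'\subseteq Y$ with $q_k(Y\setminus Y')\le\theta$, and vectors $\mathbf z_y$ of norm at most 1 for $y\in Y'$, such that $\langle\mathbf z_y,\mathbf u_y\rangle\ge c_0$ and*
$$\Big\|\sum_{y\in Y'}q_k(y)\beta_y\mathbf z_y\Big\|\le C\tau L^{-10}\qquad\text{whenever all }|\beta_y|\le1.\tag{10}$$

*Proof.* Take unit vectors with $\langle\mathbf a_y,\mathbf a_{y'}\rangle=e^{-\Delta(y,y')/(600\tau)}$. Since their Gram matrices agree, we may identify the vectors $\mathbf u_y$ with the tensor powers $\mathbf a_y^{\otimes600}$.

Put $\eta=L^{-1/30}$. For each $y\in Y$ maintain a subspace $E_y$, initially zero. Let $\bar{\mathbf a}_y$ be the component of $\mathbf a_y$ orthogonal to $E_y$. Repeat the following round as long as possible:

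> Find $y'$ such that $\{y:|\langle\bar{\mathbf a}_y,\bar{\mathbf a}_{y'}\rangle|>\eta\}$ has load $q_k$ above $\tau L^{-20}$. Adjoin the current vector $\bar{\mathbf a}_{y'}$ to $E_y$ for every $y$ in this set.

Each addition lowers $\|\bar{\mathbf a}_y\|^2$ by more than $\eta^2$. So each $E_y$ receives at most $L^{1/15}$ vectors. The potential $\sum_yq_k(y)\|\bar{\mathbf a}_y\|^2$ starts at most $C\tau$, so there are at most $CL^{21}$ rounds.

At the end, let $\mathbf z_y$ be the projection of $\bar{\mathbf a}_y^{\otimes600}$ onto the span of the vectors $\mathbf u$. For any $Y'\subseteq Y$, the square of the norm in (10) is at most
$$\sum_{y,y'\in Y}q_k(y)q_k(y')|\langle\bar{\mathbf a}_y,\bar{\mathbf a}_{y'}\rangle|^{600}\le C\tau^2(\eta^{600}+L^{-20})\le C\tau^2L^{-20}.$$
Choose an absolute constant $c\in(0,1)$ so small that $\|\mathbf a_y-\mathbf a_{y'}\|\le4c$ implies $\Delta(y,y')\le2^{-14}\tau$. Let $Y'=\{y:\|\bar{\mathbf a}_y\|\ge c\}$. On $Y'$ we have $\langle\mathbf z_y,\mathbf u_y\rangle=\|\bar{\mathbf a}_y\|^{1200}\ge c^{1200}=:c_0$.

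It remains to bound the load outside $Y'$. There are $\exp(O(L^{1/15}\log L))$ distinct subspaces $E_y$. Take a $c$-net of the unit ball of each. The total number of net points obeys a bound of the same form, and for $y\notin Y'$ the vector $\mathbf a_y$ lies within $2c$ of one of them.

By (9), the jobs near one net point lie on chains of total weight at most $\varepsilon$. By (6) and $e_y\le\Delta(x,y)$, each chain has $e(Y\cap P_{c'})\le C\tau$, and hence $q_k(Y\cap P_{c'})\le C\tau\omega_{c'}$. Thus
$$q_k(Y\setminus Y')\le C\tau\,2^{-L^{1/10}}\exp(O(L^{1/15}\log L))\le\theta,$$
because $\delta_0$ is large. ∎

We now fix the constants of Phase 3. Let $c_1=c_0^2/8$ and write $\kappa=\tau/\alpha$. Any maximizer $y^*$ in the definition of $g_\tau(y)$ lies within $c_1\tau$ of $y$. Therefore $\|\mathbf u_{y^*}-\mathbf u_y\|\le\sqrt{2c_1}=c_0/2$.

By (6), each chain contains at most 13 points of $\mathcal N$ within that distance of $y$. The probability that any of their values is clipped is at most $26We^{-c_1^2\alpha^2/32}$. We choose $\alpha=\Theta(\sqrt L)$ so that this is at most $e^{-L}$.

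As a function of $\gamma$, the value $g_\tau(y)$ is $\kappa$-Lipschitz. If none of those values is clipped, its gradient is almost surely $\kappa\mathbf u_{y^*}$. So for $y\in Y'$,
$$\Pr\big[\langle\mathbf z_y,\nabla g_\tau(y)\rangle<c_0\kappa/2\big]\le e^{-L}.\tag{11}$$

Call a heavy job *padded* if, at every scale $\tau'$ at which its cutoff $\psi_{\tau'}$ is positive, its distance from the other parts of $\Pi'_{\tau'}$ is at least $\tau'/L^2$. By Lemma 3(a), a job is padded with probability $1-O(1/L)$.

Call $x$ *crowded* at time $t$ if its padded neighbors that are active at $t$ have total density above $C_1\sqrt L$.

**Lemma 5.** *For a sufficiently large absolute constant $C_1$, every heavy job $x$, and every $s\in[0,e_x]$, the probability that $x$ is crowded at $t=f_x+s$ is $O(1/L)$.*

*Proof.* We may assume $Y\ne\emptyset$. Let $f^0$ be $f$ without the scale-$\tau$ term of the last sum in (5). Put $\ell_y=e_y+\theta$. Let $\varphi_y$ be the trapezoid that equals $1/\ell_y$ on $[0,\ell_y]$ and vanishes outside $[-\ell_y,2\ell_y]$. It is at most $1/\theta$, it is $\theta^{-2}$-Lipschitz, and it has an antiderivative $\Phi_y$ with values in $[0,2]$. Define the smoothed congestion
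$$Z=\sum_{y\in Y'}q_k(y)\,\varphi_y(t-f_y^0).$$

*Bounding $Z$.* Condition on everything except the Gaussian vector $\gamma$ of scale $\tau$. By (9), $t-f_y^0$ is a constant plus $g_\tau(x)-g_\tau(y)$. Consider the vector field
$$\mathbf V(\gamma)=-\sum_{y\in Y'}q_k(y)\,\Phi_y(t-f_y^0)\,\mathbf z_y.$$
By (10), $\|\mathbf V\|\le C\tau L^{-10}$. Its divergence is
$$\operatorname{div}\mathbf V=\sum_{y\in Y'}q_k(y)\varphi_y(t-f_y^0)\langle\mathbf z_y,\nabla g_\tau(y)-\nabla g_\tau(x)\rangle.$$
The terms involving $\nabla g_\tau(x)$ sum to at most $C\kappa\tau L^{-10}/\theta$ in absolute value, again by (10). The exceptional events in (11) cost at most $C\kappa\tau e^{-L}/\theta$ in expectation. Hence
$$\operatorname{div}\mathbf V\ge\tfrac12c_0\kappa Z-\mathcal E,\qquad\text{where }\mathcal E\ge0\text{ and }\mathbb E\,\mathcal E\le C\kappa L^{-8}.$$

Next, $\langle\mathbf V,\gamma\rangle\le B:=2\sum_{y\in Y'}q_k(y)|\langle\mathbf z_y,\gamma\rangle|$. We have $\mathbb EB\le C_2\tau$ for an absolute constant $C_2$. By (10), $B$ is $C\tau L^{-10}$-Lipschitz, so $\mathbb E|B-\mathbb EB|\le C\tau L^{-10}$.

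Put $Z_0=2(C_2\alpha+1)/c_0$ and $F=\min\{1,[Z-Z_0]_+\}$. Then $\|\nabla F\|\le C\tau\kappa/\theta^2$, so $|\langle\nabla F,\mathbf V\rangle|\le C\kappa L^{-6}$. Gaussian integration by parts, applied to $F\mathbf V$, gives
$$\tfrac12c_0\kappa Z_0\,\mathbb EF-C\kappa L^{-8}\le\mathbb E[F\operatorname{div}\mathbf V]=\mathbb E[F\langle\mathbf V,\gamma\rangle]-\mathbb E\langle\nabla F,\mathbf V\rangle\le C_2\tau\,\mathbb EF+C\kappa L^{-6}.$$
Since $\tau=\alpha\kappa$, this yields $\mathbb EF=O(L^{-6})$. Thus $Z\le Z_0+1=O(\sqrt L)$ with probability $1-O(L^{-6})$.

*Removing the smoothing.* Now condition instead on everything except the coefficients $\xi_A$ of the parts of $\Pi'_\tau$ that do not contain $x$. This fixes $t$ and $Z$.

A part has diameter below $2^{-14}\tau$. By (9), its jobs in $Y$ that are active at $t$ have total density at most $\varepsilon$. The contributions of different parts are independent.

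A padded job $y\in Y$ outside the part of $x$ has $f_y=f_y^0+\theta\xi_A$. It can be active at $t$ only if $t-f_y^0\in[0,\ell_y]$, and then with probability at most $\min\{1,e_y/\theta\}\le2e_y/\ell_y$. The total density of the active ones therefore has mean at most
$$2Z+2q_k(Y\setminus Y')/\theta\le2Z+2$$
and variance at most $\varepsilon(2Z+2)$. If $Z\le Z_0+1$, Chebyshev's inequality shows that it exceeds $2Z_0+5$ with probability $O(\varepsilon\sqrt L)=O(1/L)$. The part of $x$ adds at most $\varepsilon$. ∎

### C. Step 3: Total Congestion

The *scale of a pair* $x,y$ is the power of two with $\tau\le\Delta(x,y)<2\tau$. A scale is *critical* for $x$ if some $R_n(x)$ lies in $[\tau/16,3\tau]$. In that case $\chi_\tau(x)\ge\tau/32$. Each job has $O(H)$ critical scales.

**Lemma 6.** *If distinct heavy jobs satisfy (8) and are not neighbors, then their scale is critical for one of them.*

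*Proof.* Let the jobs be $x,y$, with scale $\tau$. Suppose that one chain contains a job $x'$ within $\tau/16$ of $x$ and a job $y'$ within $\tau/16$ of $y$. Then (6) and (8) give the contradiction
$$\tfrac78\Delta(x,y)\le\Delta(x',y')\le3\big(\tfrac1{10}+\tfrac18\big)\Delta(x,y).$$
Name the jobs so that $\nu(x,\tau/16)\le\nu(y,\tau/16)$. Since no chain is counted in both quantities,
$$\nu(x,3\tau)\ge\nu(x,\tau/16)+\nu(y,\tau/16)\ge2\nu(x,\tau/16).$$
The middle expression exceeds $\varepsilon$, because the jobs are not neighbors. Let $n\ge0$ be least with $\nu(x,\tau/16)\le2^n\varepsilon$. Then $2^n\varepsilon<\nu(x,3\tau)$, so $R_n(x)\in(\tau/16,3\tau]$. ∎

Let $\Lambda_k(t)$ be the total density of the heavy jobs active at $t$.

**Lemma 7.** *For a suitable $\Gamma=\Theta(\sqrt L)$ and every class $k$,*
$$\mathbb E\int[\Lambda_k(t)-\Gamma/2]_+\,dt\le CT/\sqrt L.$$

*Proof.* Always $\Lambda_k\le\omega_{\rm tot}$, so assume $\omega_{\rm tot}>1$.

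*Splitting the jobs.* Let $\Psi(x,y)=1/\Delta(x,y)$ if $x\ne y$ and their scale is critical for one of them. Otherwise let $\Psi(x,y)=0$. Charge each pair to a job for which its scale is critical. By (7), every $A\subseteq X$ then satisfies
$$\sum_{x,y\in A}q_k(x)q_k(y)\Psi(x,y)\le CHq_k(A).$$
By Markov's inequality, the jobs of $A$ with $\sum_{y\in A}q_k(y)\Psi(x,y)>CH^2$ carry at most a $1/H$ fraction of its load. Start with $A=X$, split off the other jobs, and repeat on the remainder. Five rounds give disjoint sets $A_1,\dots,A_5$ that cover all but load $CT/H^5=CT/\sqrt L$. Each of them satisfies
$$\sum_{y\in A}q_k(y)\Psi(x,y)\le CH^2\qquad(x\in A).\tag{12}$$

*One tuple.* Take six distinct jobs in such a set $A$, no two of them neighbors. We bound the expected length of the intersection of their windows. We may assume (8) for every pair, since otherwise the intersection is always empty.

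Choose a closest pair, and let $x_6$ be a member for which its scale is critical, as given by Lemma 6. Delete $x_6$ and repeat. This orders the jobs so that each $x_i$ with $i\ge2$ has a nearest earlier job $x_{\pi(i)}$, and the scale $\tau_i$ of this pair is critical for $x_i$.

These two jobs are not neighbors, so $R(x_i)\le4\tau_i$. By Lemma 3(b), each earlier job $y$ shares the part of $x_i$ in $\Pi_{a,\tau_i}$ with probability at most $1/100$:

- If $\Delta(x_i,y)\ge128\tau_i$, use the partition at scale $128\tau_i$.
- Otherwise $\min\{R(x_i),R(y)\}\le\tau_i/32$, and we use the partition at scale $\tau_i$.

Hence, with probability at least $1/2$, the part of $x_i$ contains no earlier job and $x_i$ is at distance at least $\tau_i/(CH)$ from its complement. Let $a_i$ be the first index $a$ for which this happens, or $N+1$ if there is none. Then $\Pr[a_i>a]\le2^{-a}$.

Condition on the partitions. If $a_i\le N$, the coefficient $\xi$ of that part enters $f_{x_i}$ with multiplier at least $\tau_i/(CH^2a_i^2)$. It does not affect the earlier jobs. Given all other randomness, a fixed time $t$ thus lies in $I_{x_i}$ with probability at most
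$$CH^2a_i^2\,e_{x_i}\Psi(x_i,x_{\pi(i)}).$$
If $a_i=N+1$, this bound is trivially valid for large $C$, because $e_{x_i}\ge T/N$ and the diameter is $O(T)$.

Apply the bound for $i=6,5,\dots,2$ in turn, and integrate the remaining event $t\in I_{x_1}$ over $t$. Hölder's inequality gives $\mathbb E\prod_{i=2}^6a_i^2\le\max_i\mathbb Ea_i^{10}=O(1)$. Therefore
$$\Big(\prod_{i=1}^6b_{x_i}\Big)\,\mathbb E\Big|\bigcap_{i=1}^6I_{x_i}\Big|\le CH^{10}q_k(x_1)\prod_{i=2}^6q_k(x_i)\Psi(x_i,x_{\pi(i)}).\tag{13}$$
There are $O(1)$ orders and maps $\pi$. Summing over $x_6,\dots,x_2$ with (12), and then over $x_1$, bounds the total of (13) over all such tuples by $CH^{20}T=CL^2T$.

*From tuples to congestion.* Let $\Lambda_A(t)$ be the total density of the jobs of $A$ that are padded, active and not crowded at $t$. Draw six of them independently, with probabilities proportional to their densities. Two given draws are equal or neighbors with probability at most $(C+C_1\sqrt L)/\Lambda_A(t)$.

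Put $\Gamma_0=30(C+C_1\sqrt L)$. If $\Lambda_A(t)>\Gamma_0$, the six draws form a tuple of the kind above with probability at least $1/2$. Consequently
$$\mathbb E\int\Lambda_A\mathbf 1[\Lambda_A>\Gamma_0]\,dt\le\Gamma_0^{-5}\,\mathbb E\int\Lambda_A^6\mathbf 1[\Lambda_A>\Gamma_0]\,dt\le\frac{CL^2T}{\Gamma_0^5}\le\frac{CT}{\sqrt L}.$$

Finally, $\Lambda_k-\sum_{n=1}^5\Lambda_{A_n}$ counts only jobs that are uncovered, not padded, or crowded. By the splitting step and Lemmas 3 and 5, its expected integral is $O(T/\sqrt L)$. The lemma follows with $\Gamma=10\Gamma_0$. ∎

### D. Step 4: The Length of a Batch

**Lemma 8.** *Phase 4 respects the precedence constraints within $\mathcal B$ and takes expected time $O(\sqrt L\,T)$.*

*Proof.* On every machine of its pool, a task needs at most the length of its virtual interval. For heavy jobs this follows from the definition of a class. For light jobs it follows from $2p_{j,1}\le2\delta p_j/m\le e_j$. The clock never runs faster than real time, so each task is finished when the clock reaches the end of its virtual interval. These intervals lie in the stretched windows, and Lemma 2(d) gives feasibility.

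The clock runs for time $O(\Gamma T)$. During a halt caused by block 1 or block $K$, that whole block is busy. By Lemma 1, such halts total $O(T)$.

Now consider a group $G$ in block $k$, where $1<k<K$. Let $Q(t)$ be the number of its virtual intervals that contain $t$. Define the *position* of a running task as its virtual start plus the real time for which it has run.

During a halt caused by $G$, there are $m_G$ tasks running on $G$. The virtual interval of each contains everything from the clock reading to its position. Hence the $\lceil m_G/2\rceil$ smallest positions are points where $Q\ge m_G/2$. Each position traverses its virtual interval once, at unit rate. So the halts caused by $G$ total at most
$$\frac2{m_G}\int Q(t)\,\mathbf 1[Q(t)\ge m_G/2]\,dt.\tag{14}$$

Given $f$, the variable $Q(t)$ is a sum of independent indicators with mean
$$z(t)\le\frac{m_G}{4\Gamma}\Lambda_k\Big(\frac t{8\Gamma}\Big).$$
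Where $\Lambda_k\le\Gamma$, we have $z\le m_G/4$. There $Q\,\mathbf 1[Q\ge m_G/2]\le8(Q-z)^2/m_G$, whose mean is at most $8z/m_G$. Elsewhere we bound the mean by $z$. The expectation of (14) is thus at most
$$\frac{32\,q_k(X)}{m_G}+4\,\mathbb E\int\Lambda_k\mathbf 1[\Lambda_k>\Gamma]\,dt\le\frac{CT}{m_G}+\frac{CT}{\sqrt L},$$
by Lemma 7 and $\Lambda_k\mathbf 1[\Lambda_k>\Gamma]\le2[\Lambda_k-\Gamma/2]_+$.

These groups have speeds between $1/2$ and $\delta$, so there are $O(L)$ of them. Their sizes at least double, so $\sum_G1/m_G\le2$. Summing over the groups proves the lemma. ∎

*Proof of Theorem 1.* By (3), the order of the batches respects precedence. A job in batch $T$ has $r_j\le M_j\le T$, so the idle time enforces its release time. Summing Lemma 8 over this batch and the earlier ones gives
$$\mathbb E\,\widehat C_j=O(\sqrt L)\,T=O(\sqrt L)\,M_j.$$
Summing over all batches gives expected makespan $O(\sqrt L)\max_jM_j$. Both ratios follow, since SDP-Schedule is a relaxation and $L=O(\log(2+m/D))$.

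There are $O(\log N)$ scales, and chains of maximum load are found by dynamic programming, so each phase takes polynomial time. Polynomially many bits suffice for the real quantities. Indeed, the windows are ordered with slack, and the integral in Lemma 7 changes by at most $CN$ times the largest error in $f$. ∎

## V. Tightness of the Relaxation

**Theorem 2.** *For every integer $D\ge1$ there are instances with task-skewness product $D$, zero release times, and arbitrarily large $m/D$, on which the optimum is $\Omega(\sqrt{\log(m/D)})$ times the value of SDP-Schedule.*

*Proof.* We use layers of decreasing speed, as in [7], and join them through a hypercube. Let $K$ be a large power of two and let $\mathcal Z=\{0,1\}^{K^2}$. For $k=1,\dots,K$, create the following.

- *Layer $k$.* For each $z\in\mathcal Z$ there are $(2K^2)^k$ jobs with label $z$. Each has $D$ tasks of size $K^{-2k}$.
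- *Type $k$.* There are $D|\mathcal Z|(2K^2)^k/K$ machines of speed $K^{-2k}$.

Type $k$ has total speed $S_k=D|\mathcal Z|2^k/K$, and layer $k$ has total size $KS_k$. Also $\log(m/D)=\Theta(K^2)$.

A job of layer $k$ precedes a job of layer $k+1$ if their labels are within Hamming distance $2K$. One final job follows all others. It has label $0$ and $D$ tasks of size $K^{-2K}$. Its weight is 1, and all other weights are 0.

*The relaxation.* Set $d_j=1$, and let $\sigma$ be $4/K$ times the Hamming distance between labels. Put $M_j=2K+8k$ in layer $k$, and $M_j=14K$ for the final job. Then (1)–(3) hold.

A positive term in (4) requires $\rho>1$, and for a task of layer $k$ it requires type $k$ to be faster than $s$. The final job contributes at most $V(s)$. If $\rho\ge K$, the left side is therefore at most $(K+1)V(s)$. If $1<\rho<K$, only labels within Hamming distance $K^2/4$ of the label of $i$ contribute. They form at most an $e^{-K^2/8}$ fraction of $\mathcal Z$, so the left side is at most $2V(s)$. Thus the solution is feasible, with value $14K$.

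*The optimum.* If a task of layer $k$ runs on a type slower than $k$, it takes time at least $K^2$. Otherwise layer $k$ is processed at rate at most $2S_k$. Let $t_k$ be the first time at which at least a quarter of the labels have a started job in layer $k$. At most a quarter of that layer's work is done by $t_k$.

By the bounded differences inequality, a 1-Lipschitz function on $\mathcal Z$ deviates from its mean by $K$ in a given direction with probability at most $e^{-2}<1/4$. So any set containing a quarter of the labels has three quarters of the labels within distance $2K$. Hence three quarters of layer $k$ is complete at $t_{k+1}$, and $t_{k+1}-t_k\ge K/4$. In either case the optimum is at least $K(K-1)/4$. ∎

## VI. General Release Times When $D$ Is Large

With release times, the bound of [1] tends to 3 as $D/m$ grows. We lower this limit to 2 by adapting the preemptive single-machine analysis of [8]. For one machine and indivisible jobs, the ratio $2+\epsilon$ is due to Sitters and Yang [23].

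**Theorem 3.** *If $\beta=m/D\le1/16$, a deterministic polynomial-time algorithm achieves the ratio $2+\beta(10+\log_2(1/\beta))<3$ with arbitrary release times.*

*Proof.* Minimize $\sum_jw_jC_j$ subject to $C_j\ge r_j+p_j/\mu$, to $C_j\ge C_i+p_j/\mu$ for $i\prec j$, and to
$$\sum_{i\in S}p_iC_i\ge p(S)\Big(\min_{i\in S}r_i+\frac{p(S)}{2\mu}\Big)\qquad\text{for all nonempty }S.\tag{15}$$
Constraint (15) is valid because the work of $S$ is done at rate at most $\mu$, starting no earlier than its first release time. This is the relaxation of [8] for one machine of speed $\mu$, and it is solvable in polynomial time. Order the jobs by their values $C_j$.

Make job $j$ available at $r'_j=\max\{r_j,2\beta C_j\}$, and schedule in rounds. At time $t$, take the first available unfinished job $i$, waiting if there is none. If its remaining size is $p$, the round has length
$$\min\{t,\ (p+\beta p_i)/\mu\}.$$
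Fill each machine with tasks of $i$ until no remaining task fits in the round. Precedence is respected, since both $C$ and $r'$ are monotone along $\prec$.

If a task remains, the unused capacity is less than $mp_{i,1}\le\beta p_i$. So a round that does not finish its job has length $t$ and doubles the time. Each job therefore has $O(\log(1/\beta))$ rounds. Define the *waste* of a round as its length minus the work done divided by $\mu$. The waste is always at most $\beta p_i/\mu$.

Let $\widehat C_i$ be the end of the last round of $i$, and fix $j$. Consider the union of the intervals $[r_i',\widehat C_i)$ over the jobs up to $j$ in the order. Let $t_0$ be the left end of the component containing the interval of $j$, and let $S$ be the jobs of that component. A round in progress at $t_0$ ends by $2t_0$. From then until $\widehat C_j$, rounds for jobs of $S$ run without gaps.

By (15), $2\min_{i\in S}r_i+p(S)/\mu\le2C_j$. If $t_0>2\beta C_j$, then $r_i\ge t_0$ for all $i\in S$. In either case,
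$$2t_0+p(S)/\mu\le(2+4\beta)C_j.$$
We bound the waste in three parts.

- Rounds that finish a job of $S$ waste at most $\beta p(S)/\mu\le2\beta C_j$ in total.
- Doubling rounds that start before $\beta C_j$ have total length at most $2\beta C_j$.
- There are at most $\log_2(\widehat C_j/(\beta C_j))$ later doubling rounds for $S$ before $\widehat C_j$, and each wastes at most $\beta C_j$.

Thus $x=\widehat C_j/C_j$ satisfies $x\le2+8\beta+\beta\log_2(x/\beta)$. For $\beta\le1/16$ this forces $x<4$, and the stated ratio follows. ∎

The limit 2 is optimal under the variant of the Unique Games Conjecture used by Bansal and Khot [24]. They rule out every ratio below 2 for one machine without release times, and splitting each job into $D$ equal tasks does not change that optimum.

## VII. Conclusions and Future Work

Weighted completion time on related machines, with arbitrary precedence constraints and release times, has a randomized $O(\sqrt{\log(2+m/D)})$-approximation. This order is optimal relative to SDP-Schedule. For $D\ge16m$, a deterministic algorithm has a ratio below 3 that tends to 2 as $D/m$ grows.

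Theorem 2 concerns one relaxation and is not a hardness result, so a stronger relaxation might do better. It also remains open to derandomize Theorem 1 and to obtain a constant small enough for practical use.
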